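# A complete second-order multiplier rule and sharp estimates for marginal values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-dimensional nonlinear programs whose functions are twice differentiable at the point under study, we determine exactly which first and second derivatives can occur at a locally optimal solution. No constraint qualification is assumed. The criterion asks for a continuous selection of approximate multiplier vectors over the critical directions. It is necessary for local optimality. Conversely, derivatives that satisfy it belong to a strict local solution of some problem whose functions have Lipschitz gradients and are twice differentiable at that solution. Within the class $C^2$ the converse is proved only under an additional hypothesis of constant rank type. In fixed dimensions the criterion is semialgebraic. It also yields, in every direction, the least upper bound for marginal values that is valid for all twice differentiable problems with given derivatives at an optimal solution.

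*Key words:* Second-order necessary conditions, abnormal problems, marginal values, continuous selections.

## 1. Introduction

We are concerned with the problems

$$
(P_u)\qquad \text{minimize } f_0(x)\ \text{ subject to }\ f_i(x)+u_i\ \begin{cases}\le 0, & i=1,\dots,s,\\ =0, & i=s+1,\dots,m,\end{cases}
$$

where $f=(f_0,\dots,f_m)$ is continuous on $\mathbb R^n$. The optimal value is denoted by $p(u)$. We study one feasible point of one problem. After translating and discarding inactive constraints, we may take $u=0$, $x=0$ and $f(0)=0$.

The only smoothness assumed is that $f$ is twice Fréchet differentiable at $0$. That is, $f$ is differentiable near $0$ and

$$
f(x)=Ax+Q(x)+e(x),\qquad e(0)=0,\qquad \|e'(x)\|=o(|x|), \tag{1.1}
$$

with $A$ linear and $Q$ homogeneous quadratic. We call any such $f$ a *realization* of $(A,Q)$.

Two questions will be answered.

1. Which pairs $(A,Q)$ have a realization for which $0$ is locally optimal in $(P_0)$? The answer is the strongest necessary condition that can be expressed in first and second derivatives.
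2. When $0$ is optimal, what is the best upper bound that $(A,Q)$ imposes on the marginal value $\limsup_{t\downarrow0}[p(th)-p(0)]/t$?

Rockafellar [18] draws attention both to the gap between necessary and sufficient conditions of this kind and to the unfinished state of the corresponding theory of directional derivatives of $p$.

To describe what is known, put

$$
K=\{z\in\mathbb R^{m+1}\mid z_i\le0 \text{ for } 0\le i\le s,\ z_i=0\text{ for } i>s\}. \tag{1.2}
$$

Thus $0$ is a strict local solution exactly when it is an isolated point of $f^{-1}(K)$. Let

$$
W=\{w\mid Aw\in K\},\qquad T=K+\operatorname{rge}A,\qquad Y=T^\perp, \tag{1.3}
$$

$$
D=\{w\in W\mid |w|=1,\ Q(w)\in T\}. \tag{1.4}
$$

Here $W$ is the critical cone, and the nonzero elements of the polar cone $T^\circ$ are the Fritz John multiplier vectors. The subspace $Y\subset T^\circ$ consists of the linear relations among the gradients of the equality constraints.

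**Theorem 1** (Levitin, Milyutin and Osmolovskii [15], Ioffe [14], Ben-Tal [6]).

*(a) If $D=\emptyset$, then $0$ is isolated in $f^{-1}(K)$ for every realization $f$.*

*(b) If $0$ is locally optimal, then for each $w\in W$ there is a nonzero $y\in T^\circ$ with $y\cdot Q(w)\ge0$.*

Part (a) holds for any polyhedral convex cone $K$. Indeed, suppose $f(x_k)\in K$, $x_k\to0$ and $x_k/|x_k|\to w$. Then $Aw\in K$, and the vectors $|x_k|^{-2}(f(x_k)-Ax_k)\in T$ converge to $Q(w)$, so $w\in D$.

When $Y\ne\{0\}$, part (b) says nothing, because one can take $y\in Y$ and adjust its sign. There are two established remedies. Rockafellar [18] obtains, for $C^2$ data, a multiplier vector whose Hessian is nonnegative on a subspace of codimension at most $m$. Arutyunov [3] combines a restriction of this type with (b), and closes the gap for the constraints he calls 2-normal. The other remedy, due to Avakov [5], uses directions at which the quadratic part of the degenerate equations has a regular zero. Gfrerer [11, 12] treats abstract constraints in Banach spaces and examines in what sense second-order conditions are best possible. Our first question is posed in the same spirit.

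For marginal values, second-order formulas are known under directional regularity (Gauvin and Janin [10], Bonnans and Shapiro [8]). Estimates in abnormal cases have been derived under relaxed constraint qualifications (Arutyunov and Izmailov [4]).

Our purpose is to dispense with all such assumptions. The missing ingredient is that the multiplier vectors belonging to different critical directions must fit together continuously. The rule is stated in Section 2 and shown there to be necessary. Section 3 proves that it is semialgebraic, and Section 4 that it is complete. Marginal values are treated in Section 5. Section 6 compares the rule with earlier conditions.

Several ingredients are borrowed. Proposition 1 is a Lyapunov–Schmidt reduction, modified to tolerate changes of rank. At constant rank, the use of sections of the cokernel bundle to remove zeros is a standard device of differential topology. The topological study of Hessians in extremal problems goes back to Agrachev [1]. For perturbations that are only uniformly small, Franek and Krčál [9] characterize the persistence of zeros by an extension problem. That is a different property from the one needed here, as the last remark of the paper shows.

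Three limitations should be noted. The realizations we construct have bounded Hessians, but these may be discontinuous at $0$. For $C^2$ problems the rule is therefore always necessary, but we prove it complete only in the situation of Theorem 5. We give no algorithm for testing the rule. Finally, our marginal values are Dini derivatives, rather than the generalized subderivatives of [18].

The *Lipschitz norm* of a map means its supremum norm plus its Lipschitz constant. We use freely the calculus of relative interiors [17, Section 6].

## 2. Fields of approximate multiplier vectors

In Sections 2–4, $K$ may be any polyhedral convex cone in $\mathbb R^{m+1}$, with $W,T,Y,D$ given by (1.3) and (1.4). This generality will be needed in Section 5.

Let $V$ be the linear span of $W$, let $S$ be the unit sphere of $V$, and let $\Pi$ be the orthogonal projection onto $Y$. Define

$$
q=\Pi Q,\qquad U=\{w\in\operatorname{ri}W\mid w\ne0,\ Q(w)-q(w)\in\operatorname{ri}T\}. \tag{2.1}
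$$

Since $Q-q$ takes values in $Y^\perp=\operatorname{span}T$, the cone $U$ is open in $V$. Along directions in $U$, the only obstacle to solving $f(x)\in K$ will turn out to be the equation $\Pi f(x)=0$, whose leading term is $q$.

For $w\in V$, let $G(w):V\to Y$ be the derivative of $q|_V$ at $w$. It depends linearly on $w$, and $G(w)w=2q(w)$. The exact multiplier vectors for the direction $w$ form the space

$$
Y_0(w)=\{y\in Y\mid G(w)^*y=0\}.
$$

For $\varepsilon>0$, the *approximate multiplier vectors* form the space $Y_\varepsilon(w)$ spanned by the eigenvectors of $G(w)G(w)^*$ with eigenvalues less than $\varepsilon^2$. Equivalently, $Y_\varepsilon(w)$ is the range of

$$
B_\varepsilon(w)=\big(\varepsilon^2I-G(w)G(w)^*\big)_+, \tag{2.2}
$$

the positive part of a symmetric operator on $Y$. This operator is continuous in $(w,\varepsilon)$.

An *$\varepsilon$-field* on a set $C\subset U\cap S$ is a continuous map $y:C\to Y$ such that

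$$
y(w)\in Y_\varepsilon(w)\quad\text{and}\quad q(w)+y(w)\ne0\qquad\text{for all } w\in C. \tag{2.3}
$$

The multiplier rule is the following condition, which depends only on $A$, $Q$ and $K$.

> **(MR)** For every $\varepsilon>0$, every compact subset of $U\cap S$ carries an $\varepsilon$-field.

**Theorem 2.** *For any pair $(A,Q)$ and any polyhedral convex cone $K$, the following are equivalent:*

*(a) (MR) holds;*

*(b) $0$ is isolated in $f^{-1}(K)$ for some realization $f$;*

*(c) $0$ is isolated in $f^{-1}(K)$ for some realization $f$ that has a Lipschitz derivative and is $C^\infty$ away from $0$.*

**Corollary.** *Let $K$ be the cone (1.2). If $f$ satisfies (1.1) and $0$ is locally optimal in $(P_0)$, then (MR) holds. Every condition on $(A,Q)$ that is necessary for local optimality in all problems satisfying (1.1) is a consequence of (MR).*

**Proof.** Adding $|x|^4$ to $f_0$ makes a local solution strict without changing $(A,Q)$. Now apply the equivalence of (a) and (b). ∎

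The implication (c) ⇒ (b) is trivial. We prove (b) ⇒ (a) in this section, and (a) ⇒ (c) in Section 4.

**Proposition 1.** *Suppose the compact set $C\subset U\cap S$ carries no $\varepsilon$-field. Let $N\subset U$ be a compact neighborhood of $C$ in $V$. Then every map $g:N\to Y$ that is sufficiently close to $q$ in Lipschitz norm has a zero.*

**Proof.** Choose $\delta>0$ so small that the balls in $V$ of radius $2\delta/\varepsilon$ about points of $C$ lie in $N$, and that $q$ has Lipschitz constant at most $\varepsilon/8$ on the ball of that radius about $0$. Suppose $g-q$ has Lipschitz norm at most $\min\{\varepsilon,\delta\}/8$ and $g$ has no zero. We shall construct an $\varepsilon$-field.

Fix $w\in C$ with $|q(w)|\le\delta$, and write $G=G(w)$ and $B=B_\varepsilon(w)$. The operator $M=GG^*+B$ arises from $GG^*$ by replacing each eigenvalue $\sigma^2$ with $\max\{\sigma^2,\varepsilon^2\}$. Hence $E=G^*M^{-1}$ has norm at most $1/\varepsilon$, and

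$$
H=I-GE=BM^{-1}
$$

is positive semidefinite with range $Y_\varepsilon(w)$.

For $v\in V$ with $|v|\le2\delta/\varepsilon$, put

$$
r(v)=g(w+v)-q(w)-Gv=q(v)+(g-q)(w+v).
$$

Then $|r(0)|\le\delta/8$, and $r$ has Lipschitz constant at most $\varepsilon/4$. The map $a\mapsto q(w)+r(-Ea)$ therefore sends the ball $|a|\le2\delta$ of $Y$ into itself and is a contraction with constant $1/4$. Its fixed point $a=a(w)$ is continuous in $w$ and satisfies

$$
Ha=a-GEa=g(w-Ea)\ne0. \tag{2.4}
$$

Moreover, $|a-q(w)|\le\delta/8+|a|/4$, so that $|a-q(w)|\le\delta/6+|q(w)|/3$. It follows that

$$
a\cdot q(w)>0\qquad\text{if } |q(w)|\ge\delta/2. \tag{2.5}
$$

Choose a continuous $\kappa:C\to[0,\infty)$ that vanishes where $|q|\ge\delta$ and equals $\delta/\min_N|g|$ where $|q|\le\delta/2$. Define $y(w)=\kappa(w)Ha$ where $|q(w)|\le\delta$, and $y(w)=0$ elsewhere. This is a continuous selection of $Y_\varepsilon$.

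If $|q(w)|\le\delta/2$, then $|y(w)|\ge\delta$ by (2.4). If $\delta/2\le|q(w)|\le\delta$, then $a\cdot(q(w)+y(w))>0$ by (2.5) and the semidefiniteness of $H$. If $|q(w)|\ge\delta$, then $y(w)=0$. In each case $q(w)+y(w)\ne0$, so $y$ is an $\varepsilon$-field. ∎

The next result is an implicit function theorem. It will serve both for necessity and for marginal values.

**Proposition 2.** *Let $b\in\mathbb R^{m+1}$, and suppose (MR) fails for the cone $K'=K-\mathbb R_+b$. Then for every realization $f$ and every sufficiently small $t>0$ there is a point $x_t\ne0$ with*

$$
f(x_t)+tb\in K,\qquad |x_t|=O(\sqrt t).
$$

**Proof.** In this proof $W,V,T,Y,\Pi,q,U$ refer to $K'$. Take $C$, $\varepsilon$ and $N$ as in Proposition 1, and let $L=\operatorname{span}K$. Since $Y^\perp=\operatorname{rge}A+\mathbb Rb+L$, there are linear maps $\Sigma_1,\Sigma_2,\Lambda$ with values in $\mathbb R^n,\mathbb R,L$, respectively, such that

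$$
z=\Pi z+A\Sigma_1z+(\Sigma_2z)b+\Lambda z\qquad\text{for all } z. \tag{2.6}
$$

We first choose a smooth function $c_1$ on $U$ with

$$
Aw+c_1(w)b\in K,\qquad\text{and either } c_1\equiv0 \text{ or } c_1>0 \text{ throughout}. \tag{2.7}
$$

The convex cone $\widetilde W=\{(w,c)\mid c\ge0,\ Aw+cb\in K\}$ projects onto $W$. If $c=0$ on all of $\widetilde W$, take $c_1\equiv0$. Otherwise $c>0$ on $\operatorname{ri}\widetilde W$, which projects onto $\operatorname{ri}W$. This projection has local affine sections, and they can be patched by a partition of unity.

Next we choose smooth functions $\xi:U\to\mathbb R^n$ and $c_2:U\to(0,\infty)$ with

$$
k(w):=Q(w)-q(w)+A\xi(w)+c_2(w)b\in\operatorname{ri}K. \tag{2.8}
$$

Suitable values exist at each $\bar w\in U$, because $\operatorname{ri}T=\operatorname{ri}K-(0,\infty)b+\operatorname{rge}A$. By (2.6), subtracting $(\Sigma_1,\Sigma_2)(Q(w)-Q(\bar w))$ from these values gives a solution for $w$ near $\bar w$. A partition of unity again finishes the construction.

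Let $\nu=1$ if $c_1>0$, and $\nu=2$ otherwise. Put $\tau=t^{1/\nu}$. Let $w$ range over $N$, let $\zeta$ range over the unit ball of $\mathbb R^n$, and let $r$ range over a compact interval of positive numbers whose interior contains the values of $c_\nu^{-1/\nu}$ on $N$. Set

$$
x=\tau rw+\tau^2(r^2\xi(w)+\zeta),\qquad \rho=\tau^{-2}(f(x)-Ax)-r^2Q(w).
$$

By (1.1) and the mean value inequality, $\rho\to0$ in Lipschitz norm, as a function of $(w,r,\zeta)$, when $\tau\downarrow0$. We impose the equations

$$
\zeta=-\Sigma_1\rho,\qquad t=\tau rc_1(w)+\tau^2(r^2c_2(w)-\Sigma_2\rho). \tag{2.9}
$$

The second of these can be written as

$$
r=\frac{1-\tau(r^2c_2-\Sigma_2\rho)}{c_1}\quad(\nu=1),\qquad r=\Big(\frac{1+\Sigma_2\rho}{c_2}\Big)^{1/2}\quad(\nu=2).
$$

Thus (2.9) is a fixed point equation for $(r,\zeta)$. Its right side converges in Lipschitz norm to $(c_\nu(w)^{-1/\nu},0)$, which does not involve $(r,\zeta)$. For small $\tau$, the contraction principle gives a solution $(r(w),\zeta(w))$ whose Lipschitz constant in $w$ stays bounded. After this solution is substituted, $\rho$ still tends to $0$ in Lipschitz norm on $N$.

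From (2.6), (2.8) and (2.9) we obtain

$$
f(x)+tb=\tau r\,(Aw+c_1b)+\tau^2\big(r^2k(w)+\Lambda\rho\big)+\tau^2r^2\big(q(w)+r^{-2}\Pi\rho\big).
$$

The first term lies in $K$ by (2.7). So does the second for small $\tau$, since $k(N)$ is compact in $\operatorname{ri}K$ and $\Lambda\rho\in L$. By Proposition 1, the third term vanishes at some $w\in N$ when $\tau$ is small. The corresponding point $x=\tau(rw+O(\tau))$ is the required $x_t$. ∎

Taking $b=0$, we obtain (b) ⇒ (a) in Theorem 2.

## 3. Continuation of multiplier fields

For the converse we need fields that vary continuously as $\varepsilon\downarrow0$, whereas (MR) supplies them only one at a time. The algebraic nature of the data lets us pass from the one to the other. Put

$$
C_\varepsilon=\{w\in S\mid w'\in U\text{ whenever } w'\in V,\ |w'-w|<\varepsilon\}.
$$

These sets are compact, and every compact subset of $U\cap S$ lies in $C_\varepsilon$ for small $\varepsilon$. Since $Y_\varepsilon$ increases with $\varepsilon$, (MR) holds if and only if $C_\varepsilon$ carries an $\varepsilon$-field for all small $\varepsilon$.

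**Theorem 3.** *Fix $n$, $m$ and $\ell$. Describe the data by $j=(A,Q,k_1,\dots,k_\ell)$, where the vectors $k_i$ generate $K$.*

*(a) The set of $j$ satisfying (MR) is semialgebraic.*

*(b) For each $j$ there is $\varepsilon_0>0$ such that (MR) holds if and only if $C_{\varepsilon_0}$ carries an $\varepsilon_0$-field. In that case there are $\varepsilon$-fields $y_\varepsilon$ on $C_\varepsilon$, for $0<\varepsilon\le\varepsilon_0$, with $y_\varepsilon(w)$ jointly continuous in $(w,\varepsilon)$.*

**Proof.** By the Tarski–Seidenberg theorem, the set $\Omega=\{(j,\varepsilon,w)\mid w\in C_\varepsilon\}$ is semialgebraic. So are the finitely many parts $\Omega_i$ into which it is divided according to the value of $\dim Y_\varepsilon(w)$ and according to whether $q(w)\in Y_\varepsilon(w)$.

Hardt's triviality theorem [7, Theorem 9.3.2] gives a finite semialgebraic partition of the space of parameters $(j,\varepsilon)$ with the following property. Over each piece $\mathcal P$, the set $\Omega$ is homeomorphic to a product $\mathcal P\times C$, compatibly with the projection to $\mathcal P$, and each $\Omega_i$ corresponds to a product $\mathcal P\times C^i$ with $C^i$ semialgebraic.

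Refine the partition so that each piece is path connected and the orthogonal projections onto $V$ and $Y$ vary continuously on it. Over a piece, $q(w)$ and $B_\varepsilon(w)$ are then continuous in all variables. Hence $Y_\varepsilon(w)$ is a lower semicontinuous family of subspaces.

We claim that a field can be continued along any path in a piece. The trivialization identifies the domain over the path with $C\times[0,1]$, and a solution $y$ of (2.3) is given on $C\times\{0\}$. Triangulate the compact set $C$ so that each open simplex lies in one $C^i$ [7, Theorem 9.2.1]. We extend $y$ over $\sigma\times[0,1]$ for one simplex $\sigma$ at a time, in order of increasing dimension.

Suppose, then, that $y$ is defined on

$$
J=(\sigma\times\{0\})\cup(\partial\sigma\times[0,1]).
$$

By Michael's theorem [16], a continuous selection of a lower semicontinuous family of subspaces extends from a closed subset of a metric space to the whole space. Extend $y$ in this way to $\sigma\times[0,1]$. The condition $q+y\ne0$ persists near $J$. It therefore holds outside $(\operatorname{ri}\sigma')\times(0,1]$, where $\sigma'\subset\operatorname{ri}\sigma$ is a slightly shrunken copy of $\sigma$. (For a vertex, take $\sigma'=\sigma$.)

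On $\sigma'\times[0,1]$ there are two possibilities. If $q\notin Y_\varepsilon$ throughout, then $q+y\ne0$ automatically. Otherwise $q\in Y_\varepsilon$ throughout. The spaces $Y_\varepsilon$ have a constant dimension $d$ there, so they form a trivial vector bundle, and $q+y$ may be viewed as a map into $\mathbb R^d$. This map is nonzero on $(\sigma'\times\{0\})\cup(\partial\sigma'\times[0,1])$, which is a retract of $\sigma'\times[0,1]$. Redefine $q+y$ on $\sigma'\times[0,1]$ by composing it with the retraction. This proves the claim.

Consequently, the set of $(j,\varepsilon)$ for which $C_\varepsilon$ carries an $\varepsilon$-field is a union of pieces. Assertion (a) follows by the Tarski–Seidenberg theorem. For fixed $j$, some segment $\{j\}\times(0,\varepsilon_0]$ lies in a single piece. Continuation over the successive intervals $[2^{-k-1}\varepsilon_0,2^{-k}\varepsilon_0]$ gives (b). ∎

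## 4. Problems with prescribed derivatives

An $\varepsilon$-field may oscillate rapidly, so it cannot itself be used as a remainder in (1.1). Instead we first remove from $q$, near its zeros, the component in the space of approximate multipliers. This changes the derivative of $q$ only slightly. Afterwards an arbitrarily small multiple of $q+y$ suffices to eliminate the zeros.

Let $Z=\{w\in S\mid q(w)=0\}$.

**Proposition 3.** *For $0<\beta<1$ and $w\in V$ there are symmetric operators $P_\beta(w)$ on $Y$, jointly continuous in $(w,\beta)$ and $C^\infty$ in $w$, such that:*

*(a) $0\le P_\beta(w)\le I$;*

*(b) $P_\beta(w)$ is the identity on $Y_\beta(w)$ if $\operatorname{dist}(w,Z)<\beta/2$;*

*(c) for $k=0,1,2$, the $k$th derivative of $w\mapsto P_\beta(w)q(w)$ is bounded by $c\beta^{2-k}$, with $c$ independent of $\beta$.*

**Proof.** If $Z=\emptyset$, take $P_\beta=0$. Otherwise fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Let $\chi_\beta$ be the mollification, at radius $\beta/2$, of $\psi(\operatorname{dist}(\cdot,Z)^2/\beta^2)$. It equals $1$ within distance $\beta/2$ of $Z$ and vanishes beyond distance $5\beta/2$. Its $k$th derivative is $O(\beta^{-k})$. Define

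$$
P_\beta(w)=\chi_\beta(w)\,\psi\big(\beta^{-2}G(w)G(w)^*\big).
$$

Properties (a) and (b) are immediate.

For (c), note that if $\varphi$ is smooth with compact support, then $H\mapsto\varphi(H)$ has bounded derivatives of every order on the symmetric matrices. This follows from Fourier inversion, since the $k$th derivative of $H\mapsto e^{itH}$ has norm at most $|t|^k$. Apply this to $\varphi(t)=\psi(t^2)$ and $\varphi(t)=t\psi(t^2)$, with

$$
H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.
$$

We find that $\psi(XX^*)$ and $\psi(XX^*)X$ are bounded functions of $X$, with bounded derivatives of every order.

Now let $w=\bar w+\beta v$ with $\bar w\in Z$ and $|v|<3$. From $q(\bar w)=0$ we get $q(w)=\beta G(w)v-\beta^2q(v)$. With $X=G(w)/\beta=G(\bar w)/\beta+G(v)$, it follows that

$$
\psi(XX^*)q(w)=\beta^2\big[\psi(XX^*)Xv-\psi(XX^*)q(v)\big].
$$

The bracket and its derivatives in $v$ are bounded independently of $\bar w$ and $\beta$. Together with the bounds for $\chi_\beta$, this gives (c). ∎

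**Proposition 4.** *If (MR) holds, there are $C^\infty$ maps $d_\beta$ from the unit sphere of $\mathbb R^n$ to $\mathbb R^{m+1}$, defined for small $\beta>0$ and jointly continuous in $(w,\beta)$, such that*

$$
\|d_\beta\|_{C^1}=O(\beta),\qquad \|d_\beta\|_{C^2}=O(1), \tag{4.1}
$$

$$
Q(w)+d_\beta(w)\notin T\qquad\text{for every unit vector } w\in W. \tag{4.2}
$$

**Proof.** If $W=\{0\}$, take $d_\beta=0$. Otherwise fix $w_0\in\operatorname{ri}W$ and $k_0\in\operatorname{ri}T$. For unit vectors $w$ and small $\beta$, put

$$
\pi_\beta(w)=\frac{w+\beta^2w_0}{|w+\beta^2w_0|},\qquad E_\beta=\{w\in W\cap S\mid Q(w)-q(w)-\beta k_0\in T\}.
$$

If $w\in E_\beta$, then $\pi_\beta(w)\in\operatorname{ri}W$. Also $(Q-q)(\pi_\beta(w))$ belongs to $T+\beta(k_0+O(\beta))$, with the error term in $\operatorname{span}T$. Hence there is $\beta_0\in(0,1)$ such that $\pi_\beta(E_\beta)\subset U\cap S$ for $\beta<\beta_0$. The set

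$$
\Theta=\{(w,\beta)\mid 0<\beta<\beta_0,\ w\in\pi_\beta(E_\beta)\}
$$

is compact over each compact interval of values of $\beta$.

Take $\varepsilon_0$ and $y_\varepsilon$ from Theorem 3. If $w\in S$ and $|q(w)|>\varepsilon/2$, then

$$
|G(w)^*q(w)|\ge q(w)\cdot G(w)w=2|q(w)|^2>\varepsilon|q(w)|,
$$

so $q(w)\notin Y_\varepsilon(w)$. After multiplying by a continuous cutoff function of $|q(w)|/\varepsilon$, we may therefore assume that $y_\varepsilon(w)=0$ whenever $|q(w)|\ge\varepsilon$.

Choose a continuous positive function $\varepsilon=\varepsilon(\beta)\le\min\{\varepsilon_0,\beta\}$ such that $\pi_\beta(E_\beta)\subset C_\varepsilon$ and

$$
w\in S,\ |q(w)|<\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(w,Z)<\beta/2. \tag{4.3}
$$

This is possible because each requirement holds for all small $\varepsilon$, locally uniformly in $\beta$. On $\Theta$ define $\lambda_\beta(w)=q(w)+y_\varepsilon(w)$. At each point of $\Theta$,

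$$
\text{either}\quad\lambda_\beta(w)\cdot q(w)>0,\qquad\text{or}\quad |q(w)|<\varepsilon\ \text{ and }\ B_\varepsilon(w)\lambda_\beta(w)\ne0. \tag{4.4}
$$

Indeed, suppose $\lambda\cdot q\le0$. Then $|q|<\varepsilon$, because of the cutoff. If also $B_\varepsilon\lambda=0$, then $\lambda$ is orthogonal to $y_\varepsilon$. This gives $|\lambda|^2=\lambda\cdot q\le0$, contrary to (2.3).

Condition (4.4) is open in $(w,\beta,\lambda)$. By Tietze extension and smooth approximation, we may replace $\lambda$ by a $C^\infty$ map $V\times(0,\beta_0)\to Y$ that still satisfies (4.4) on $\Theta$. Let $\phi(\beta)=\beta/(1+\|\lambda_\beta\|_{C^2})$, the norm being taken on the unit ball of $V$. Writing $w_V$ for the orthogonal projection of $w\in\mathbb R^n$ onto $V$, set

$$
g_\beta(w)=q(w)-P_\beta(w_V)q(w_V)+\phi(\beta)\lambda_\beta(w_V).
$$

We claim that $g_\beta(w)\ne0$ for $(w,\beta)\in\Theta$. Otherwise $\phi\lambda=-(I-P_\beta)q$, and so $\lambda\cdot q\le0$ by Proposition 3(a). The second alternative in (4.4) must then hold. By (4.3) and Proposition 3(b), $P_\beta$ is the identity on $Y_\varepsilon(w)$, so $B_\varepsilon(I-P_\beta)=0$. This yields $B_\varepsilon\lambda=0$, a contradiction.

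Finally, put

$$
d_\beta(w)=g_\beta(\pi_\beta(w))-q(w)-\beta k_0.
$$

The map $\pi_\beta$ differs from the identity by $O(\beta^2)$ in $C^2$, so (4.1) follows from Proposition 3(c). The components of $Q(w)+d_\beta(w)$ in $Y^\perp$ and in $Y$ are $Q(w)-q(w)-\beta k_0$ and $g_\beta(\pi_\beta(w))$, respectively. A unit vector $w\in W$ violating (4.2) would therefore lie in $E_\beta$ and satisfy $g_\beta(\pi_\beta(w))=0$, which we have excluded. ∎

**Proof of Theorem 2, (a) ⇒ (c).** Condition (4.2) is open in the supremum norm. We can therefore choose $\beta_k\downarrow0$, with successive terms so close that every convex combination $d$ of $d_{\beta_k}$ and $d_{\beta_{k+1}}$ satisfies (4.2). For each $k$ there is then $t_k>0$ such that, for all these $d$,

$$
Aw+t\big(Q(w)+d(w)\big)\notin K\qquad\text{if } |w|=1,\ 0<t\le t_k. \tag{4.5}
$$

Otherwise, letting $t\downarrow0$ and using compactness, we would find a unit vector $w\in W$ and such a $d$ with $Q(w)+d(w)\in T$. We may take $t_{k+1}<t_k/4$.

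Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define

$$
d(t,w)=\omega(t/t_k)\,d_{\beta_k}(w)+\big(1-\omega(t/t_k)\big)\,d_{\beta_{k+1}}(w)\qquad\text{for } t_{k+1}\le t\le t_k,
$$

and $d(t,w)=d_{\beta_1}(w)$ for $t\ge t_1$. Let

$$
e(x)=|x|^2\,d(|x|,x/|x|),\qquad e(0)=0.
$$

This function is $C^\infty$ away from $0$. By (4.1), the quantities $d$, $\partial_wd$ and $t\,\partial_td$ tend to $0$ with $t$, while $\partial_w^2d$, $t\,\partial_t\partial_wd$ and $t^2\partial_t^2d$ are bounded. Hence $\|e'(x)\|=o(|x|)$ and $e'$ is Lipschitz.

Thus $f(x)=Ax+Q(x)+e(x)$ is a realization of the required class. By (4.5), $f(x)\notin K$ for $0<|x|\le t_1$. ∎

## 5. Estimates for marginal values

Let $K$ again be the cone (1.2), and fix $h\in\mathbb R^m$. For $\alpha\in\mathbb R$ put

$$
b_\alpha=(-\alpha,h),\qquad K_\alpha=K-\mathbb R_+b_\alpha.
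$$

The relation $f(x)+tb_\alpha\in K$ says that $x$ is feasible for $(P_{th})$ and has cost at most $\alpha t$. Let $D_\alpha$ be the set (1.4) formed with $K_\alpha$ in place of $K$. Define, with values in $[-\infty,\infty]$,

$$
v_+(h)=\inf\{\alpha\mid b_\alpha\in K,\text{ or (MR) fails for }K_\alpha\}, \tag{5.1}
$$

$$
v_-(h)=\inf\{\alpha\mid b_\alpha\in K,\text{ or }D_\alpha\ne\emptyset\}. \tag{5.2}
$$

These numbers depend only on $A$, $Q$ and $h$. If $D_\alpha=\emptyset$, then $y\equiv0$ is a field for $K_\alpha$. Hence $v_-(h)\le v_+(h)$.

We call a realization *well posed* if $0$ is the unique optimal solution of $(P_0)$, and the feasible points of $(P_u)$ with cost at most $1$ stay bounded for $u$ near $0$.

**Theorem 4.** *Let $(A,Q)$ and $h$ be arbitrary.*

*(a) For every realization in which $0$ is an optimal solution of $(P_0)$,*

$$
\limsup_{t\downarrow0}\frac{p(th)-p(0)}{t}\le v_+(h).
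$$

*(b) For every $\alpha<v_+(h)$ there is a well posed realization, with Lipschitz derivative, such that $p(th)\ge p(0)+\alpha t$ for all small $t>0$.*

*(c) For every well posed realization,*

$$
\liminf_{t\downarrow0}\frac{p(th)-p(0)}{t}\ge v_-(h).
$$

*(d) Suppose the sufficient condition $D=\emptyset$ holds. Then for every $\alpha>v_-(h)$ there is a well posed realization such that $p(th)\le p(0)+\alpha t$ for a sequence of values $t\downarrow0$.*

Parts (a) and (b) are the new assertions. Parts (c) and (d) rest on the classical sufficient condition and are included to complete the picture.

**Proof.** In every case $p(0)=0$.

(a) Let $\alpha$ belong to the set in (5.1). For all small $t>0$, the relation $f(x)+tb_\alpha\in K$ has a solution. If $b_\alpha\in K$ we take $x=0$, and otherwise we apply Proposition 2. Thus $p(th)\le\alpha t$.

(b) Here $b_\alpha\notin K$, and (MR) holds for $K_\alpha$. Theorem 2 gives a realization with Lipschitz derivative, and a radius $r>0$, such that $f(x)\notin K_\alpha$ for $0<|x|\le r$.

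Add to $f_0$ a nonnegative smooth function with bounded Hessian, vanishing near $0$, so that $f_0(x)\ge|x|$ for $|x|\ge r$. Increasing $f_0$ creates no new solutions of $f(x)\in K_\alpha$. Since $K\subset K_\alpha$, the new realization is well posed.

For small $t>0$, a solution of $f(x)+tb_\alpha\in K$ would have $|x|<r$ and $f(x)\in K_\alpha$. It would therefore be $x=0$, which is excluded because $b_\alpha\notin K$. Hence $p(th)\ge\alpha t$.

(c) Let $\alpha<v_-(h)$, and suppose $f(x_t)+tb_\alpha\in K$ along a sequence $t\downarrow0$. Well posedness gives $x_t\to0$, and $b_\alpha\notin K$ gives $x_t\ne0$. Since $f(x_t)\in K_\alpha$ and $D_\alpha=\emptyset$, this contradicts Theorem 1(a).

(d) Lowering $\alpha$, we may assume that it belongs to the set in (5.2). Since $D=\emptyset$, any realization can be made well posed by increasing $f_0$ away from $0$. The case $b_\alpha\in K$ is therefore trivial.

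Otherwise take $w\in D_\alpha$ and $\xi$ with $A\xi+Q(w)\in K_\alpha$. Put

$$
x(\tau)=\tau w+\tau^2\xi,\qquad \kappa(\tau)=Q(x(\tau))-\tau^2Q(w).
$$

The polynomial $\kappa$ vanishes to third order at $0$. Choose a smooth function $\theta$ with $\theta(x(\tau))=\tau$ for small $\tau$. Then $f(x)=Ax+Q(x)-\kappa(\theta(x))$ is a realization, and for small $\tau>0$,

$$
f(x(\tau))=\tau Aw+\tau^2(A\xi+Q(w))\in K_\alpha.
$$

Thus $f(x(\tau))+t(\tau)b_\alpha\in K$ for some $t(\tau)\ge0$. We have $t(\tau)>0$ because $0$ is isolated in $f^{-1}(K)$, and $t(\tau)\to0$ because $b_\alpha\notin K$. After $f$ is made well posed, this proves (d). ∎

**Corollary.** *Suppose $D=\emptyset$. The derivative $p'(0;h)$ exists in $[-\infty,\infty]$ and has the same value for all well posed realizations if and only if $v_-(h)=v_+(h)$. It then equals this common value.*

By Theorem 3, the function $v_+$ is semialgebraic in $(A,Q,h)$.

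## 6. Comparison with earlier second-order conditions

We first recover three familiar necessary conditions from (MR).

**Proposition 5.** *Let $K$ be the cone (1.2).*

*(a) If $Y=\{0\}$, then (MR) holds if and only if the conclusion of Theorem 1(b) holds for all nonzero $w\in W$.*

*(b) (MR) implies that $Y_0(w)\ne\{0\}$ whenever $w\in U$ and $q(w)=0$.*

*(c) (MR) implies that, for some nonzero $y\in T^\circ$, the form $y\cdot Q$ is nonnegative on a subspace of $\ker A$ of dimension at least $n-m$.*

Part (b) is a condition of Avakov's type. Part (c) is the restriction on the index of the Hessian that follows, for $C^2$ data, from [18, Theorem 7] and from [3].

**Proof.** (a) If $Y=\{0\}$, then (2.3) cannot hold at any point, so (MR) means that $U=\emptyset$. Since $\operatorname{ri}W$ is dense in $W$, this says that $Q(w)\notin\operatorname{int}T$ for all nonzero $w\in W$. Now apply the separation theorem.

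(b) Normalize $w$ and take $C=\{w\}$, with $\varepsilon$ so small that $Y_\varepsilon(w)=Y_0(w)$.

(c) We use the following lemma from [2, Chapter 20]. If every nonzero linear combination of the components of a quadratic map into $\mathbb R^d$ has at least $d$ negative eigenvalues, then the map has a zero at which its derivative is surjective.

Let $\Pi'$ be the projection onto $(\operatorname{rge}A)^\perp$, a space of dimension $d=m+1-\operatorname{rank}A$. If the conclusion of (c) fails, then $y\cdot Q$ has at least $d$ negative eigenvalues on $\ker A$ for each nonzero $y\in T^\circ$. Any other nonzero $y\in(\operatorname{rge}A)^\perp$ has $y_i<0$ for some $i\le s$. With $\mathbf e_i$ denoting the coordinate vectors, the lemma therefore applies to

$$
\Pi'\Big(Q(w)+\sum_{i=0}^s|a_i|^2\mathbf e_i\Big),\qquad w\in\ker A,\ a_i\in\mathbb R^d.
$$

Fix $w_0\in\operatorname{ri}W$ and $k_0\in\operatorname{ri}T$. By the implicit function theorem, the regular zero persists when $Q(w)$ is replaced by $Q(w+\beta w_0)-\beta k_0$ with $\beta>0$ small. We obtain a point $w'\in\operatorname{ri}W$ with $Q(w')\in\operatorname{ri}T$ and with $G(w')$ mapping onto $Y$.

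If $w'\ne0$, this contradicts (b). If $w'=0$, then $Y=\{0\}$ and $T=\mathbb R^{m+1}$. The relation $\mathbf e_0\in T$ then shows that $W\ne\{0\}$. Hence $U\ne\emptyset$, again contradicting (MR). ∎

At constant rank the rule can be stated in terms of exact multiplier vectors, and it is then complete for $C^2$ problems as well.

**Theorem 5.** *Let $K$ be a polyhedral convex cone. Suppose that $D\subset U$, that $\dim Y_0(w)$ is locally constant on $D$, and that for some constant $c$,*

$$
\operatorname{dist}(w,D)\le c\,|q(w)|\qquad\text{for all } w\in S\text{ near }D. \tag{6.1}
$$

*Then the following are equivalent:*

*(a) (MR) holds;*

*(b) there is a continuous selection of unit vectors $y(w)\in Y_0(w)$ over $D$;*

*(c) $0$ is isolated in $f^{-1}(K)$ for some realization of class $C^2$.*

**Proof.** The nonzero eigenvalues of $G(w)G(w)^*$ are bounded away from $0$ on the compact set $D$. Hence $Y_\varepsilon=Y_0$ on $D$ for small $\varepsilon$. Since $q=0$ on $D$, (a) implies (b). Theorem 2 shows that (c) implies (a).

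Assume (b). Choose a smooth map $\lambda$ from the unit sphere of $\mathbb R^n$ to $Y$ with $\lambda\cdot y\ge1$ on $D$. For $M>0$ consider the $C^2$ realization

$$
f(x)=Ax+Q(x)+M|x|^3\lambda(x/|x|).
$$

Suppose $f(t_kw_k)\in K$ with $|w_k|=1$ and $t_k\downarrow0$. As in the proof of Theorem 1(a), $\operatorname{dist}(w_k,D)\to0$. Taking components in $Y$ and in $Y^\perp$, we have

$$
q(w_k)=-Mt_k\lambda(w_k),\qquad Aw_k+t_k(Q-q)(w_k)\in K.
$$

Hoffman's bound $\operatorname{dist}(w,W)\le\text{const}\cdot\operatorname{dist}(Aw,K)$ [13] gives unit vectors $w_k'\in W$ with $|w_k'-w_k|=O(t_k)$ and $|q(w_k')-q(w_k)|\le c't_k$. Here $c'$ does not depend on $M$.

By (6.1), there are $\bar w_k\in D$ with $|w_k'-\bar w_k|=O(t_k)$. Since $q(\bar w_k)=0$ and $y(\bar w_k)\in Y_0(\bar w_k)$,

$$
y(\bar w_k)\cdot q(w_k')=y(\bar w_k)\cdot q(w_k'-\bar w_k)=O(t_k^2).
$$

It follows that $Mt_k(1-o(1))\le c't_k+O(t_k^2)$. This is impossible if $M>c'$. ∎

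**Example 1.** Let $k\ge2$, write $x=(\sigma,z)\in\mathbb R\times\mathbb R^k$, and take the derivatives at $0$ of the problem

$$
\text{minimize }\ \sigma^2-|z|^2\quad\text{subject to }\ \sigma z=0.
$$

Here $A=0$, $Y=\mathbb R^k$, $q=\sigma z$ and $U=\{|\sigma|<|z|\}$. The set $D$ is the sphere $\{\sigma=0,\ |z|=1\}$, and $Y_0(0,z)=z^\perp$. The hypotheses of Theorem 5 hold, and its condition (b) asks for a unit tangent vector field on the sphere. Such a field exists exactly when $k$ is even.

For even $k$, therefore, some $C^2$ problem with these derivatives has a strict local solution at $0$. For odd $k$, no twice differentiable problem with these derivatives has a local solution there.

The earlier conditions do not distinguish the two cases. Theorem 1(b) holds because $Y\ne\{0\}$. The conclusion of Proposition 5(b) holds because $z^\perp\ne\{0\}$. For every nonzero $y\in Y$, the form $\sigma\,y\cdot z$ has just one negative eigenvalue, so the index conditions of [3] and [18] are met by both $y$ and $-y$. The obstruction is global, since a selection exists over every proper closed subset of $D$.

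**Example 2.** With the same variables, take

$$
f_0=|z|^2+2\sigma^2,\qquad (f_1,\dots,f_k)=\sigma z,\qquad f_{k+1}=-\sigma^2-|z|^2.
$$

Let all the constraints be equalities, and let $h=(0,\dots,0,1)$. The sufficient condition $D=\emptyset$ holds, and $v_-(h)=1$.

For the cone $K_\alpha$ we have $q=\sigma z$ and $U\cap S=\{1+\sigma^2<\alpha\}$. If $\alpha\le1$, this set is empty and (MR) holds. If $1<\alpha<2$, Theorem 5 applies as in Example 1. If $\alpha>2$, the point $(1,0)$ is a regular zero of $q$ in $U$, and (MR) fails. Hence

$$
v_+(h)=1\ \text{ for odd }k,\qquad v_+(h)=2\ \text{ for even }k.
$$

For odd $k$, every well posed realization has marginal value $p'(0;h)=1$, although none of the directions producing that value is a regular zero of $q$. For even $k$, higher-order terms can raise the difference quotients arbitrarily close to $2$.

**Remark.** The rule is not the usual topological test for persistence of zeros under uniformly small perturbations [9]. The difference between the two kinds of persistence can be seen for the map $\varphi(z)=z^2\operatorname{Im}z$ on the closed unit disc in $\mathbb C$.

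On the part of the disc where $|\operatorname{Im}z|\ge\eta$, the map $\varphi$ has a continuous argument. Extend this to a continuous function $\vartheta$ on the disc. Then $(|\varphi|+\eta)e^{i\vartheta}$ is within $3\eta$ of $\varphi$ and has no zero.

Suppose instead that $g$ is close to $\varphi$ in Lipschitz norm and is nonzero on the unit circle. On short arcs about $\pm1$, the real part of $g$ is strictly monotone, so the argument of $g$ changes by approximately $\pm\pi$ on each. On the rest of the circle the argument increases by approximately $4\pi$. The winding number is therefore positive, and $g$ has a zero in the disc.

The estimate on $e'$ in (1.1) puts us in this second situation. The rule takes account of it by confining $y(w)$ to the space $Y_\varepsilon(w)$ of approximate multiplier vectors.
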